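# A Subproblem Merging Approach for Minimum-Cost Flow in Almost-Cubic Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomised algorithm that solves the minimum-cost flow problem on $n$ vertices in $n^{3+o(1)}$ expected arithmetic operations, for arbitrary real costs, capacities and demands. On dense networks, this improves Orlin's strongly polynomial bound of 1988 by a factor of almost $n$. The algorithm solves a sparse subproblem in isolation and merges it with the flow found so far. A bottleneck value measures how far the merged flow is from optimal, and each merge either settles the scale of $n$ arcs or allows an arc to be contracted. The correction after a merge is computed by a sampled barrier method whose running time does not depend on the costs. In particular, divisible tasks can be assigned to agents under arbitrary capacity limits in almost-cubic time, for both the sum objective and the lexicographic bottleneck objective.

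## I. Introduction

Assignment problems ask how work should be shared among agents. With one indivisible task per agent, an assignment of minimum total cost can be found in $O(n^3)$ operations, whatever the costs are [3]. Khoo, Wood, Manzie and Shames [1] study the bottleneck objective, and its lexicographic refinement in [2]. They ask when separately solved subproblems can be merged, and show how an augmenting path accounts for the failure of a merge.

When tasks are divisible and each agent-task pairing has a capacity, assignment becomes a minimum-cost flow problem (MCF). Consider a network with $n$ vertices and $m$ arcs. Tardos [4] gave the first strongly polynomial algorithm for the MCF. Galil and Tardos [5] obtained $O(n^2(m+n\log n)\log n)$ operations, and Orlin [6] obtained $O(m(m+n\log n)\log n)$. To our knowledge, the latter has remained the best strongly polynomial bound. Both bounds are of order $n^4\log n$ on dense networks.

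Faster algorithms restrict the data or the problem. Polynomially bounded integer data admit $m^{1+o(1)}$ time [7]; see also [8]. Maximum flow with real capacities takes $O(mn)$ time [9], with further progress in [10]. Following [11], shortest paths with real, possibly negative, lengths can be found in $n^{2+o(1)}$ time [12], [13].

We prove that the unrestricted MCF can be solved in $n^{3+o(1)}$ expected operations. The main idea is to make a failed merge pay for itself. If the isolated solution of a subproblem is far from optimal, then arcs of much larger capacity must carry part of the correction. One such arc leaves its bound and can be contracted, which happens fewer than $n$ times.

Contracting arcs that are far from their bounds is classical [5], [6], and the treatment of small capacities in [9] is a precedent for ours. Our correction step draws on the volumetric barrier of [14], the $\ell_1$ steps of [7] and their dual form in [15], the sampled steps of [16], and the expander-based sampling of [17].

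Section II fixes the problem and notation. Section III presents the merging algorithm and the main theorem. Section IV constructs the subroutine that the algorithm requires. The cited tools and the proofs are collected in the Appendix.

## II. Preliminaries

We count arithmetic operations, comparisons, operations on $O(\log n)$-bit words, and random bits. The notation $\tilde O$ hides factors polylogarithmic in $n$. An event holds *with high probability* if it fails with probability at most $n^{-C}$, for a constant $C$ of our choice.

Let $B$ be the incidence matrix of a directed graph, so that $(Bz)_e=z_j-z_i$ for $e=(i,j)$. For a vertex set $S$, let $\chi_S$ be its indicator and $\partial S$ the set of arcs with exactly one end in $S$. We write $a(A)=\sum_{e\in A}a_e$ and $\|a\|_g=\sum_e g_e|a_e|$, and use the convention $0\cdot\infty=0$.

**Problem 1.** Given a directed graph with $n$ vertices and $O(n^2)$ arcs, real costs $c$, real demands $b$ and capacities $u_e\in(0,\infty]$, minimise $c\cdot x$ subject to $B^Tx=b$ and $0\le x\le u$.

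Residual arcs and their capacities are defined as usual [18]. A feasible flow $x$ is optimal if and only if it has no negative residual cycle. Equivalently, some *reduced cost* $c^*=c-By$ satisfies
$$c^*_e>0\Rightarrow x_e=0,\qquad c^*_e<0\Rightarrow x_e=u_e. \tag{1}$$
Standard transformations, taking $O(n^3)$ operations, reduce Problem 1 to the circulation problem, in which $b=0$ and all capacities are finite [18].

Our subproblems need not be feasible, so we penalise imbalance.

**Definition 1 (Penalised problem).** Let $M=1+\|c\|_1$. For finite bounds $l\le u$, problem $\mathcal P(l,u,b)$ is to minimise $c\cdot x+M\|B^Tx-b\|_1$ over $l\le x\le u$.

This is an MCF with an extra *hub* vertex, joined to every vertex in both directions by uncapacitated arcs of cost $M$. If the demands can be met without the hub, no optimum uses it. Hence the optima of $\mathcal P(0,u,0)$ are exactly the optimal circulations. We use the following form of a classical sensitivity bound [19].

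**Lemma 1 (Proof in Appendix B).** If $x$ is optimal for $\mathcal P(l,u,b)$, then $\mathcal P(l',u',b')$ has an optimum $x'$ with
$$\|x'-x\|_\infty\le2\big(\|l-l'\|_1+\|u-u'\|_1+\|b-b'\|_1\big).$$

## III. Solving the MCF by Merging Subproblems

In this section we consider the circulation problem. Let $m=O(n^2)$ be an upper bound on the number of arcs, with $m\ge\max\{n,416\}$. The parameters $n$ and $m$ stay fixed when arcs are contracted. The following assumption is verified in Section IV.

**Assumption 1.** Consider instances of Problem 1, with parallel arcs allowed, whose demands and finite capacities are integers. Let $k$ be the number of finite capacities, and suppose that
$$F:=\max\Big\{1,\ \|b\|_1+\sum_{u_e<\infty}u_e\Big\}\le n^{O(1)}.$$
There is an algorithm that, with high probability and in $n^{1+o(1)}(n+k)$ operations,

- (a) returns an optimal flow with all entries at most $F$, provided an optimum exists;
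- (b) decides whether there is a negative cycle, when $b=0$ and $k=0$.

### A. A Bottleneck Measure of Suboptimality

For $0\le\zeta\le u$, let $\operatorname{dist}(\zeta)$ be the $\ell_\infty$ distance from $\zeta$ to the set of optimal circulations.

**Definition 2 (Bottleneck value).** Let $\rho$ be the largest number such that the residual arcs of $\zeta$ with capacity at least $\rho$ contain a negative cycle. Set $\rho=0$ if there is no negative residual cycle. The bottleneck value of $\zeta$ is $\lambda(\zeta)=\max\{\rho,\|B^T\zeta\|_1\}$.

A binary search over the residual capacities finds $\lambda(\zeta)$ with $O(\log m)$ uses of Assumption 1(b).

**Lemma 2 (Proof in Appendix C).** We have $\lambda(\zeta)/(2m)\le\operatorname{dist}(\zeta)\le5m\lambda(\zeta)$.

Once the size of the error is known, it can be reduced by a polynomial factor.

**Lemma 3 (Proof in Appendix D).** Let $\lambda=\lambda(\zeta)>0$. There is a function $\operatorname{Refine}(\zeta)$ that returns $\xi$ with $0\le\xi\le u$ and
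$$\operatorname{dist}(\xi)\le\lambda/m^8,\qquad\|\xi-\zeta\|_\infty\le13m^2\lambda.$$
It takes $\tilde O(m)$ operations and one use of Assumption 1(a). In that use, $k$ is at most the number of residual capacities of $\zeta$ in $[\lambda/(6m^9),\,13m^2\lambda]$.

### B. A Condition for Merging

Fix the flow on all arcs outside a set $W$, and minimise the objective of $\mathcal P(0,u,0)$ over the arcs of $W$. We call the result a *merged flow*. If $|W|\le n$, this subproblem has $O(n)$ arcs including those of the hub, and [6] solves it in $\tilde O(n^2)$ operations.

**Lemma 4 (Proof in Appendix E).** Let $\zeta$ be a merged flow. If some optimal circulation is within $a$ of $\zeta$ on every arc outside $W$, then $\lambda(\zeta)\le8m^2a$.

### C. The Algorithm

To *contract* $e=(i,j)$, replace $c$ by $c-c_eB\chi_{\{j\}}$, identify $i$ with $j$, and discard loops. Algorithm 1 maintains $\operatorname{dist}(\xi)\le\gamma$ in the contracted network.

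**Algorithm 1 (mergeMCF).** Set $\xi=0$ and $\gamma=\max_eu_e$. Repeat the following.

1. While some arc satisfies $\gamma<\xi_e<u_e-\gamma$, contract it.
2. Call $e$ *heavy* if $u_e>m^5\gamma$. Let $W$ consist of the $n$ non-heavy arcs of largest capacity, or all of them if there are fewer. Call the remaining arcs *light*.
3. Fix each heavy arc at the bound nearer to $\xi_e$, and each light arc at $0$. Compute a merged flow $\zeta$.
4. If $\lambda(\zeta)=0$, leave the loop. Otherwise set $\xi\leftarrow\operatorname{Refine}(\zeta)$ and $\gamma\leftarrow\lambda(\zeta)/m^8$.

Finally, compute optimal potentials from $\zeta$ and undo the contractions. Find a circulation satisfying (1) by one maximum flow computation.

**Proposition 1 (Proof in Appendix F).** If its subroutines answer correctly, Algorithm 1 returns an optimal circulation after at most $n+m/n$ iterations. Every update of $\gamma$ at least halves it.

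**Theorem 1 (Proof in Appendix G).** There is a randomised algorithm that always solves Problem 1 exactly and uses $n^{3+o(1)}$ operations in expectation. On rational inputs, all intermediate numbers have polynomial encoding length.

The theorem also covers the objective of [2] for divisible tasks.

**Corollary 1.** Let the arcs carry real weights, and let capacities and demands be real. Consider minimising the total flow on the arcs of largest weight, then on those of second largest weight, and so on. An optimum can be found in $n^{3+o(1)}$ expected arithmetic operations.

To see this, give the arcs with the $r$-th smallest weight the cost $n^r$. A simple residual cycle has at most $n$ arcs, so its cost is negative exactly when it improves the lexicographic objective.

## IV. Solving Instances with Small Integer Capacities

**Theorem 2 (Proof in Appendix L).** Assumption 1 holds.

Part (b) also follows from [12], [13], but it requires little extra work here. Our method takes $\tilde O(n)$ iterations, each of which examines $\tilde O(n+k)$ arcs on average.

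### A. The Potential

Let $m=O(n^2)$ be the number of arcs of the instance. For the analysis of part (a), fix an integer optimum $x^*$ with entries at most $F$, and a reduced cost $c^*$ satisfying (1) with it. Put
$$\delta=10^{-5},\quad\alpha=\lceil\log_2(m+n)\rceil,\quad\varepsilon=\frac{\delta}{3\alpha},\quad U=n^5,\quad s_{\min}=\frac1{nF}.$$

Every arc has a *slack* $s_e\in[s_{\min},U/2]$ and a number $q_e\in[0,s_e/2]$. Initially $s_e=s_{\min}$ and $q_e=0$, and $q_e$ remains zero if $u_e=\infty$. With $w_e=(U/s_e)^\alpha$ and $L=I+B^T\operatorname{diag}(w)B$, define
$$\Phi=\frac1\alpha\log\det L+\frac1n\sum_e\log\frac U{s_e},$$
$$\Psi=\Phi+\sum_e\big[x^*_e(s_e-q_e)+(u_e-x_e^*)q_e\big].$$
All terms are nonnegative, and initially $\Psi=O(n\log n)$. The algorithm never evaluates $\Psi$. Writing $B_e$ for a row of $B$, set
$$\tau_e=w_eB_eL^{-1}B_e^T+\frac1n,\qquad g_e=\frac{\tau_e}{s_e}=-\frac{\partial\Phi}{\partial s_e}.$$

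**Lemma 5 (Proof in Appendix H).** If $|h_e|\le\varepsilon s_e$ for all $e$, then
$$\Phi(s+h)-\Phi(s)\le-g\cdot h+\delta\|h\|_g. \tag{2}$$
Moreover, for all $S$ and $z$,
$$g(\partial S)\ge\frac1{4s_e}\quad(e\in\partial S),\qquad|(Bz)_e|\le4s_e\|Bz\|_g\quad(\text{all }e). \tag{3}$$

For such an $h$, the operation $\operatorname{Move}(h)$ treats the arcs independently. With probability $|h_e|/(\varepsilon s_e)$, it adds $\varepsilon s_e\operatorname{sign}(h_e)$ to $s_e$. By (2),
$$\mathbb E[\Delta\Psi]\le(x^*-g)\cdot h+\delta\|h\|_g. \tag{4}$$
Since $\tau_e\ge1/n$, it changes at most $n\|h\|_g/\varepsilon$ arcs in expectation.

Every changed arc is then *tidied* in three steps.

1. If $s_e<s_{\min}$, raise it to $s_{\min}$. Throughout this change $g_e\ge F\ge x_e^*$, so $\Psi$ does not increase.
2. If $q_e>s_e/2$, reverse the arc and replace $q_e$ by $s_e-q_e$. Reversal substitutes $u_e-x_e$ for $x_e$, negates the cost and adjusts $b$. It leaves $\Psi$ unchanged.
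3. If $s_e>U/2$, fix the flow on $e$ at zero and remove the arc. This does not increase $\Psi$. If $x_e^*\ne0$, then $\Psi\ge U/4$ just before the removal.

All notation refers to the surviving arcs in their current orientation.

### B. Sampling Arcs

**Lemma 6 (Proof in Appendix I).** With $\tilde O(1)$ amortised work per changed arc, the following can be done in any state, with high probability.

- (i) In $\tilde O(n)$ time, prepare estimates $\bar\tau_e\in(1\pm\delta)\tau_e$, each of which can be evaluated in $\tilde O(1)$ time. Write $\bar g_e=\bar\tau_e/s_e$.
- (ii) For a suitable polylogarithmic $K$ and any polylogarithmic $K'\ge K$, draw a *sample at rate $K'$* in $\tilde O(n)$ time. It retains each arc independently with probability $p_e=\min\{1,K'\bar\tau_e\}$ and gives it weight $\tilde g_e=\bar g_e/p_e$. Other arcs have weight zero. For all $S$,
$$\tilde g(\partial S)\in(1\pm3\delta)g(\partial S),\qquad|(\tilde g-g)\cdot B\chi_S|\le2\delta g(\partial S). \tag{5}$$
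- (iii) Given a sample, find in $n^{1+o(1)}$ time a vector $v=c-Bz$ with $\|v\|_{\tilde g}\le2\min_y\|c-By\|_{\tilde g}$. The vector is represented by $z$.

The next lemma implements $\operatorname{Move}$ without scanning all arcs.

**Lemma 7 (Proof in Appendix J).** A set of arcs with real labels $c_e$ can be maintained under polynomially many insertions and deletions, with the following query. Given $z$ and $\theta\in[0,\infty]$, it lists each arc independently with probability exactly
$$p_e=\min\{1,\theta|c_e-(Bz)_e|\}.$$
Provided the expander decompositions succeed, the expected amortised time is $\tilde O(1)$ per update and $\tilde O(n+\sum_ep_e)$ per query. Operations may depend on earlier answers.

We group the arcs into $O(\log^2n)$ classes according to $\lfloor\log_2w_e\rfloor$. For each class we keep two such structures, one with the costs as labels and one with zero labels. Slacks within a class differ by at most a factor of two. Querying each class and rejecting surplus arcs therefore gives the exact probabilities needed by $\operatorname{Move}$ below.

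### C. The Iteration

For a vector $a$ on the arcs, define
$$T(a)=\sum_eg_e\min\{|a_e|,\varepsilon s_e\},\qquad N(a)=\sum_{e:\,a_e<-\varepsilon s_e}u_es_e.$$
Put $\eta=\delta\varepsilon/(200K)$.

**Function 1.** In each iteration, prepare new estimates and perform the first applicable step. Then tidy the changed arcs.

1. *Capacity step.* Let $J=\{e:\bar g_e>0.6u_e\}$. If $\bar\tau(J)\ge\eta$, then for each $e\in J$ add $(\varepsilon s_e,\varepsilon s_e/2)$ to $(s_e,q_e)$.

2. *Cut step.* Draw a sample $\tilde g$ at rate $K$. By maximum flow, search for a set $S$ with
$$|b(S)-\tilde g\cdot B\chi_S|>10\delta\,\tilde g(\partial S).$$
If there is one, apply $\operatorname{Move}(h)$ with $h=\pm\varepsilon B\chi_S/(8\tilde g(\partial S))$. The sign is opposite to that of $b(S)-\tilde g\cdot B\chi_S$.

3. *Cost step.* Obtain $v$ from Lemma 6(iii), using a new sample at rate $K$. Draw a further sample at rate $K/\eta$, and let $\tilde T$ be $T$ with these weights in place of $g$. Take the largest $t_1\in[0,\infty]$ with $\tilde T(t_1v)\le25\eta$, and then the largest $t\le t_1$ with $N(tv)\le2\eta/\varepsilon$.
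   - If $t=\infty$, stop and return a feasible flow that satisfies (1) with $v$ in place of $c^*$.
   - Otherwise apply $\operatorname{Move}(h)$, where $h_e$ is $tv_e$ clipped to $[-\varepsilon s_e,\varepsilon s_e]$.

The clipping is what removes the dependence on the costs. A few arcs of very large cost contribute little to $T$, so one step can pass over many cost scales. To measure its progress, let $\omega_e=g_e$ if $c_e^*\ge0$ and $\omega_e=\max\{g_e,u_e\}$ otherwise. Define
$$\Gamma(t)=\sum_e\omega_e\min\{t|c_e^*|,\varepsilon s_e\}.$$

**Proposition 2 (Proof in Appendix K).** Suppose the cost step is reached. Apart from failures of high-probability guarantees, the following hold.

- (i) If $t=\infty$, the requested flow exists and is optimal.
- (ii) If $t<\infty$, then $\mathbb E[\Delta\Psi]\le-\Gamma(t)/4+\eta/100$, with the expectation taken over $\operatorname{Move}$.
- (iii) With probability at least $1/2$, either $t=\infty$ or $\Gamma(t)\ge\eta$.

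## V. Conclusion

We showed that the MCF with arbitrary real data can be solved in $n^{3+o(1)}$ expected operations. This improves the bound of [6] by a polynomial factor whenever the number of arcs is at least $n^{3/2+\Omega(1)}$. It gives no improvement for sparser networks, or for uncapacitated networks, where [6] is already nearly cubic.

The algorithm is centralised, and its constants are chosen for the proofs. We have not implemented it. Finding a faster method for real demands on uncapacitated networks is a natural next step.

## Appendix

### A. Auxiliary results

Randomised guarantees below hold with high probability. Graphs may have parallel edges.

**(A1)** [7], [20]. An MCF with $m$ arcs and polynomially bounded integer data can be solved, together with optimal potentials, in $m^{1+o(1)}$ time. This includes maximum flow and minimum cut.

**(A2)** [21], [22, Sec. 4.1]. The edges of an unweighted graph can be partitioned in near-linear time into subgraphs of conductance $\phi=1/\operatorname{polylog}n$, with each vertex in $\tilde O(1)$ subgraphs. Such a partition can be maintained under adaptive edge updates in $\tilde O(1)$ amortised time.

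**(A3)** [23]. Sampling and reweighting edges, at $O(\delta^{-2}\log n)$ times upper bounds on their leverage scores, gives a $(1\pm\delta)$ spectral sparsifier. After near-linear preprocessing, effective resistances can be queried to within a factor $1\pm\delta$ in $\tilde O(1)$ time. The dependence on the ratio of weights is polylogarithmic.

**(A4)** [24]. Let $\kappa_e$ be the least weight of a cut containing an edge $e$ of weight $a_e$. Retain edges independently with probabilities $p_e\ge\min\{1,C\delta^{-2}(a_e/\kappa_e)\log^2n\}$ and give them weights $a_e/p_e$. For a sufficiently large constant $C$, all cuts are preserved to within $1\pm\delta$.

**(A5)** [25]. Every graph with weights $g$ has a family of $O(n)$ vertex sets with the following property. If $d$ sums to zero on each component and $|d(S)|\le g(\partial S)$ on the family, then $|d(S)|\le\operatorname{polylog}(n)\,g(\partial S)$ for every $S$.

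**(A6)** [18]. There is an $f$ with $B^Tf=d$ and $|f|\le a$ if and only if $|d(S)|\le a(\partial S)$ for every $S$.

### B. Proof of Lemma 1

View both problems as flow problems with a hub, and take optimal reduced costs for $x$. On each original arc, let $\hat x_e$ be $l'_e$ if the reduced cost is positive and $u'_e$ if it is negative. Otherwise let $\hat x_e$ be the point of $[l'_e,u'_e]$ nearest to $x_e$. Keep the hub flows.

With $D=\|l-l'\|_1+\|u-u'\|_1$, we have $\|\hat x-x\|_1\le D$. Under the new bounds, $\hat x$ has no negative residual cycle. It violates the new demands, including that of the hub, by at most $2D+2\|b-b'\|_1$ in $\ell_1$ norm.

Let $x'$ be optimal for the new problem. Decompose $x'-\hat x$ into residual cycles of $\hat x$ and residual paths of total value at most $D+\|b-b'\|_1$. The cycles have nonnegative cost, so dropping them leaves an optimum. That optimum is within $2D+\|b-b'\|_1$ of $x$. ∎

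### C. Proof of Lemma 2

Let $x$ be an optimal circulation nearest to $\zeta$. Then $\|B^T\zeta\|_1=\|B^T(\zeta-x)\|_1\le2m\operatorname{dist}(\zeta)$. If $\operatorname{dist}(\zeta)<\rho$, the negative cycle defining $\rho$ would be residual for $x$, which is impossible. This proves the lower bound.

For the upper bound, move to $\zeta_e$ every bound that is within $\rho$ of $\zeta_e$, and take $B^T\zeta$ as the demand. Then $\zeta$ has no negative residual cycle, so it is optimal for the modified problem. The data have changed by at most $(2m+1)\lambda(\zeta)$ in total. Lemma 1 gives $\operatorname{dist}(\zeta)\le2(2m+1)\lambda(\zeta)\le5m\lambda(\zeta)$. ∎

### D. Proof of Lemma 3

Put $\Delta=\lambda/(6m^9)$. Express $\mathcal P(0,u,0)$ in terms of the increment $x-\zeta$, whose demand is $-B^T\zeta$. Round this demand and all residual capacities towards zero, to multiples of $\Delta$. Call the resulting penalised problem $\mathcal R$.

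The data change by at most $(2m+n)\Delta\le3m\Delta$. By Lemma 1, every optimum of $\mathcal R$ gives a flow within $6m\Delta=\lambda/m^8$ of an optimal circulation. By Lemmas 1 and 2, some optimal increment of $\mathcal R$ has all entries at most $5m\lambda+6m\Delta\le6m\lambda$ in absolute value.

Form an instance $\mathcal R'$ from $\mathcal R$ as follows. Residual arcs whose capacity before rounding exceeds $13m^2\lambda$ become uncapacitated. All other capacities are truncated at $6m\lambda$, and arcs of capacity zero are omitted. In units of $\Delta$, the demands and finite capacities are polynomially bounded integers, which can be found by binary search. Counting the demand of the hub, we have
$$F\Delta\le2\lambda+12m^2\lambda\le13m^2\lambda.$$

The hub makes $\mathcal R'$ feasible. Its uncapacitated arcs contain no negative cycle, because $13m^2\lambda>\rho$. Assumption 1(a) therefore returns an optimum with entries at most $13m^2\lambda$.

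This bound is a multiple of $\Delta$, so the returned solution is feasible for $\mathcal R$. Since $\mathcal R'$ contains an optimum of $\mathcal R$, the solution is also optimal for $\mathcal R$. Adding it to $\zeta$ gives $\xi$. The bound on $k$ follows from the construction. ∎

### E. Proof of Lemma 4

Let $x$ be the given optimal circulation. Fixing an arc means setting both of its bounds to one value. Changing the fixed values from those of $\zeta$ to those of $x$ therefore changes the bounds by at most $2ma$ in total.

By Lemma 1, the latter problem has an optimum $x'$ within $4ma$ of $\zeta$. That problem contains the global optimum $x$, so $x'$ is an optimal circulation too. Lemma 2 now gives $\lambda(\zeta)\le8m^2a$. ∎

### F. Proof of Proposition 1

*Correctness.* Suppose $\operatorname{dist}(\xi)\le\gamma$ and $e$ is contracted. An optimum $x$ within $\gamma$ of $\xi$ has $0<x_e<u_e$. Hence $e$ has reduced cost zero under all optimal potentials.

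The dual problem maximises $\sum_fu_f\min\{0,c_f-(By)_f\}$. Contraction restricts it to potentials under which $e$ has reduced cost zero, and loops contribute constants. Optimal potentials of the contracted network therefore lift to optimal potentials of the previous one. By (1), the restriction of $x$ remains optimal, so $\operatorname{dist}(\xi)\le\gamma$ persists. Step 4 preserves this invariant by Lemma 3. When the loop ends, $\zeta$ is optimal by Lemma 2.

*Progress.* Consider an iteration with $\lambda=\lambda(\zeta)>0$, and let $\xi',\gamma'$ be the updated values. If there are light arcs, let $\beta$ be the least capacity in $W$. Otherwise let $\beta=0$.

After Step 1, every $\xi_e$ is within $\gamma$ of a bound. Some optimum is thus within $2\gamma$ of $\zeta$ on the heavy arcs, and within $\beta$ on the light arcs. Lemma 4 gives
$$\lambda\le16m^2\max\{\gamma,\beta\}. \tag{6}$$
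As $\beta\le m^5\gamma$, we obtain $\gamma'\le16\gamma/m\le\gamma/2$. In particular, heavy arcs stay heavy.

Suppose the next iteration contracts nothing. We claim that
$$\lambda\le16m^2\beta. \tag{7}$$
This follows from (6) if $\beta\ge\gamma$. Otherwise, Lemma 3 and (6) show that every heavy arc satisfies
$$|\xi'_e-\zeta_e|\le208m^4\gamma<u_e/2.$$
Since nothing is contracted, $\xi'_e$ is within $\gamma'$ of a bound, and this bound must be $\zeta_e$. Some optimum is therefore within $2\gamma'$ of $\zeta$ on all heavy arcs. A second use of Lemma 4 yields
$$\lambda\le8m^2\max\{2\lambda/m^8,\beta\},$$
which implies (7).

By (7), $\beta>0$, so $|W|=n$. Also $m^5\gamma'=\lambda/m^3<\beta$, so all arcs of $W$ become heavy. Thus every iteration but the last is followed by a contraction or makes $n$ more arcs heavy. These events occur at most $n-1$ and $m/n$ times, respectively. ∎

### G. Proof of Theorem 1

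Assumption 1 holds by Theorem 2, and Proposition 1 gives $O(n)$ iterations. Each contraction costs $O(m)$ operations. Each merged flow costs $\tilde O(n^2)$, and each bottleneck value costs $n^{2+o(1)}$.

Outside $W$, the merged flow is at a bound, so the only positive residual capacity of an arc is $u_e$. In a call to $\operatorname{Refine}$ that produces $\gamma'$, we therefore have
$$k\le2n+\big|\{e:\gamma'/(6m)\le u_e\le13m^{10}\gamma'\}\big|.$$
Since $\gamma'$ at least halves between calls, each arc enters this count $O(\log m)$ times. Hence $\sum k=\tilde O(n^2)$, and all calls together cost $n^{3+o(1)}$. The final Bellman-Ford and maximum flow computations cost $O(n^3)$ [18].

We check feasibility and (1) at the end, and restart if the check fails or the operation bound is exceeded. The output is then always correct, and the expected number of attempts is $O(1)$.

It remains to consider encoding lengths. Contracted costs are signed sums of $O(n)$ input costs. The data of each merging subproblem are these costs and signed sums of input capacities. The vector $\xi$ influences later iterations only through combinatorial choices, so lengths do not accumulate between iterations.

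Within Function 1, an update adds $O(\log n)$ bits to $s_e$ and $q_e$. The quantities $v$ and $t$ are recomputed from the costs, the slacks and rounded sample weights in every iteration. All lengths are therefore polynomial. ∎

### H. Proof of Lemma 5

Along the segment from $s$ to $s+h$, each $w_e$ changes by a factor between $(1+\varepsilon)^{-\alpha}$ and $(1-\varepsilon)^{-\alpha}$. The same bounds hold for $L$ in the semidefinite order. Each $g_e$ consequently changes by a factor in $1\pm3\alpha\varepsilon=1\pm\delta$. Integration gives (2).

Let $s_0$ be the least slack in $\partial S$, and put $w_0=(U/s_0)^\alpha\ge2^\alpha$. Let $A=\{f\in\partial S:s_f\le2s_0\}$. Then
$$|S|+w(\partial S\setminus A)\le(n+m)2^{-\alpha}w_0\le w(A).$$
Thus $\chi_S^TL\chi_S\le2w(A)$. By the Cauchy-Schwarz inequality, $B_fL^{-1}B_f^T\ge1/(2w(A))$ for $f\in A$. Hence $\tau(A)\ge1/2$ and $g(\partial S)\ge1/(4s_0)$.

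The second part of (3) follows from the first and the identity
$$\|Bz\|_g=\int g\big(\partial\{i:z_i>r\}\big)\,dr. \tag{8}$$
∎

### I. Proof of Lemma 6

(i) Maintain the partition of (A2) in each class. Suppose $e=(i,j)$ lies in the expander $X$. By Cheeger's inequality and the monotonicity of effective resistance,
$$\tau_e\le\frac4{\phi^2}\Big(\frac1{\deg_Xi}+\frac1{\deg_Xj}\Big)+\frac1n.$$
These bounds sum to $\tilde O(n)$. We can sample at any polylogarithmic multiple of them in $\tilde O(n)$ time, by sampling uniformly around each vertex of each expander and rejecting surplus arcs.

Regard $I$ as a set of unit edges to a ground vertex. Then $B_eL^{-1}B_e^T$ is an effective resistance, and the ratio of weights is $n^{O(\log n)}$. Applying both parts of (A3), with a smaller error constant, gives $\bar\tau$.

(ii) The same sampling procedure, followed by rejection, gives the probabilities $p_e$. By (3), every cut containing $e$ has $\bar g$-weight at least $1/(5s_e)$. Thus $\bar g_e/\kappa_e\le5\bar\tau_e$, and (A4) gives the first part of (5).

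For fixed $S$, the quantity $(\tilde g-\bar g)\cdot B\chi_S$ is a sum of independent centred terms. Each is at most $1/(Ks_e)\le4g(\partial S)/K$ in absolute value, and the total variance is $O(g(\partial S)^2/K)$. Apply Bernstein's inequality to the family in (A5). For a sufficiently large polylogarithmic $K$, it follows that $|(\tilde g-\bar g)\cdot B\chi_S|\le\delta g(\partial S)/2$ for every $S$.

Together with $|\bar g-g|\le\delta g$, this proves (5). There is also room to round the nonzero weights to multiples of $n^{-O(1)}$, with relative error at most $\delta/10$. We do so, and (A1) then applies to samples.

(iii) Subtract a potential difference from $c$ so that it vanishes on a spanning forest of the sample. Let $\mu$ be the largest absolute cost remaining on the sample. If $\mu=0$, we are done.

Otherwise some fundamental cycle has cost $\pm\mu$. The minimum in (iii) is then at least $\mu\tilde g_{\min}$, where $\tilde g_{\min}$ is the least nonzero weight. Round the costs to multiples of $\mu\tilde g_{\min}/(2\|\tilde g\|_1)$. This changes every objective value by at most half the minimum.

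The rounded problem is dual to a minimum-cost circulation problem with bounds $|f|\le\tilde g$. After scaling, its data are polynomially bounded integers, so (A1) solves it. Its optimal potentials give the required factor of two. ∎

### J. Proof of Lemma 7

*One expander.* Let $X$ be an expander from (A2), and let $\pi$ be the stationary distribution of its lazy random walk. Choose a polylogarithmic $\ell$ such that every $\ell$-step transition probability to a vertex $i$ is at least $\pi_i/2$.

Draw a root $r$ from $\pi$. For each $i$, draw an $\ell$-step walk $P_i$ from $r$, conditioned to end at $i$. This takes $\tilde O(|X|)$ time: compute the $\ell$ successive distributions from $r$, then sample each walk backwards.

Let $\nu_i(f)$ count the traversals of $f$ by $P_i$. If $i$ is drawn from $\pi$, the law of $P_i$ is at most twice the law of a stationary walk. The latter traverses $f$ on average $\ell/\operatorname{vol}(X)$ times. Hence
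$$\mathbb E\sum_i\deg_X(i)\,\nu_i(f)\le2\ell. \tag{9}$$
Let $y_i$ be the signed sum of the labels along $P_i$, and put $c'=c-By$. Store the arcs in order of $|c'_e|$, and also in adjacency lists.

*Updates.* Arrange the arcs in $O(\log n)$ levels. At an update whose index is divisible by $2^j$ but not by $2^{j+1}$, collect the pending arcs and the arcs of all levels below $j$. Decompose them into expanders to form level $j$.

An inserted arc is pending. When an arc $f$ is deleted, discard from every current expander each vertex $i$ whose walk uses $f$. The other arcs of that expander at $i$ become pending. Only deletions trigger this rule, so the walks of retained vertices use only arcs that are still present somewhere in the structure.

By (9), a deletion makes $\tilde O(1)$ arcs pending in expectation. An arc takes part in $O(\log n)$ rebuilds before it next becomes pending. This gives the update time.

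*Queries.* Put $v=c-Bz$. In each expander, compute $d_i=z_i-z_r-y_i$ for every retained vertex. For $e=(i,j)$,
$$v_e=c'_e-d_j+d_i.$$
Write $\langle a\rangle=\min\{1,\theta|a|\}$. Propose $e$ in three independent trials, with probabilities $\langle3c'_e\rangle$, $\langle3d_i\rangle$ and $\langle3d_j\rangle$. At least one of these is at least $p_e$, so rejection gives the exact probability $p_e$.

To generate the proposals, round their probabilities up to powers of two that are at least $n^{-O(1)}$, and skip geometrically through the stored lists. This takes $\tilde O(n)$ time plus $\tilde O(1)$ per proposal.

The function $\langle\cdot\rangle$ is subadditive, and $-d_i$ is the signed sum of $v$ along $P_i$. Therefore
$$\langle c'_e\rangle\le p_e+\langle d_i\rangle+\langle d_j\rangle,\qquad\langle d_i\rangle\le\sum_f\nu_i(f)p_f.$$
By (9), the expected number of proposals is $\tilde O(1+\sum_ep_e)$.

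*Adaptivity.* Return each answer in a fixed order. Given any choice of walks, it has the prescribed distribution. The whole sequence of operations and answers is thus independent of the randomness used for the walks. We may condition on this sequence, and on the construction of earlier levels, before applying (9) to a new expander. ∎

### K. Proof of Proposition 2

The capacity step did not apply, so
$$\tau(J)\le2\eta,\qquad u_e\le2g_e\ \ (e\in J),\qquad g_e\le\tfrac23u_e\ \ (e\notin J). \tag{10}$$
The cut step did not apply either, so (5) gives
$$|b(S)-g\cdot B\chi_S|\le13\delta\,g(\partial S)\quad\text{for all }S. \tag{11}$$

Both $T(tv)$ and $\tilde T(tv)$ are continuous and nondecreasing in $t$. Each random summand of $\tilde T$ is at most $\eta/K$. Apply a Chernoff bound at the largest $t$ with $T(tv)\le17\eta$, and at the largest $t$ with $T(tv)\le40\eta$. With high probability,
$$T(t_1v)\le40\eta,\qquad t_1\ge\max\{t':T(t'v)\le17\eta\}. \tag{12}$$

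*A comparison flow.* For the chosen $t$, let
$$A^+=\{e:tv_e>\varepsilon s_e\},\qquad A^-=\{e:tv_e<-\varepsilon s_e\}.$$
Put $A=A^+\cup A^-\cup J$. Set $x_e=u_e$ on $A^-$ and $x_e=0$ on the rest of $A$. By (10), (12) and the choice of $t$,
$$\sum_{e\in A}s_e(g_e+x_e)\le\frac{40\eta}\varepsilon+2\eta+\frac{2\eta}\varepsilon\le\frac\delta4.$$
By (3), the sum of $g_e+x_e$ over $A\cap\partial S$ is at most $\delta g(\partial S)$, for every $S$.

Use the flow $g$ outside $A$. By (11), the imbalance across any cut is then at most $14\delta g(\partial S)$. The arcs outside $A$ have weight at least $(1-\delta)g(\partial S)$ in that cut. By (A6), we can extend $x$ so that
$$B^Tx=b,\qquad|x_e-g_e|\le20\delta g_e\quad(e\notin A). \tag{13}$$
By (10), this flow is feasible.

*Proof of (i).* If $t=\infty$, then $A^+$ and $A^-$ are the sets on which $v$ is positive and negative. Hence $x$ and $v$ satisfy (1), and every feasible flow that does so is optimal.

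*Proof of (ii).* On $A^+$ we have $x^*_e\ge x_e$ and $h_e\le tv_e$. On $A^-$ both inequalities are reversed, and elsewhere $h_e=tv_e$. Moreover, $x^*-x$ is a circulation and $v-c^*$ is a potential difference. Therefore
$$(x^*-x)\cdot h\le t(x^*-x)\cdot c^*=-\sum_et|c_e^*|\,|x_e-x_e^*|.$$
It follows that $(x^*-g)\cdot h\le\sum_e\psi_e$, where
$$\psi_e=-t|c_e^*|\,|x_e-x_e^*|+(x_e-g_e)h_e.$$
Let $\Gamma_e$ be the term of $e$ in $\Gamma(t)$. There are four cases.

- If $e\notin A$ and $c_e^*\ne0$, then (1), (10) and (13) give $|x_e-x_e^*|\ge\omega_e/4$. Thus $\psi_e\le-\Gamma_e/4+20\delta g_e|h_e|$ for every $e\notin A$.
- If $e\in A^+\setminus J$, the second term of $\psi_e$ is $-g_e\varepsilon s_e$. This is at most $-\Gamma_e$ when $c_e^*\ge0$. When $c_e^*<0$, the first term is $-t|c_e^*|u_e\le-\Gamma_e$.
- If $e\in A^-\setminus J$, the second term is $-(u_e-g_e)\varepsilon s_e\le-\Gamma_e/3$.
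- If $e\in J$, then $|x_e-g_e|\le g_e$ and $\Gamma_e\le2\varepsilon\tau_e$. Thus $\psi_e\le-\Gamma_e/4+2\varepsilon\tau_e$.

Since $\|h\|_g=T(tv)\le40\eta$, inequality (4) gives
$$\mathbb E[\Delta\Psi]\le-\Gamma(t)/4+840\delta\eta+4\varepsilon\eta\le-\Gamma(t)/4+\eta/100.$$

*Proof of (iii).* Let $t^*\in[0,\infty]$ be largest with $\Gamma(t^*)\le\eta$. By continuity, it suffices to show that $t\ge t^*$ with probability at least $1/2$.

Let $Z=\{e:t^*|c_e^*|>\varepsilon s_e\}$. Since $T(t^*c^*)\le\eta$, we have $\tau(Z)\le\eta/\varepsilon$. The sample $\tilde g$ that defines $v$ meets $Z$ with probability at most $2K\eta/\varepsilon=\delta/100$. The arcs outside $Z$ contribute at most $1.1\eta$ to $\|t^*c^*\|_{\tilde g}$ in expectation. By Markov's inequality, with probability at least $3/4$ the sample misses $Z$ and $\|t^*c^*\|_{\tilde g}\le5\eta$. Assume this event.

Suppose $t^*<\infty$. Lemma 6(iii) gives $\|t^*v\|_{\tilde g}\le10\eta$. By (5) and (8), the potential difference $t^*(v-c^*)$ has $g$-norm at most $16\eta$. Hence $T(t^*v)\le17\eta$, and (12) gives $t_1\ge t^*$. By (3),
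$$|t^*(v_e-c_e^*)|\le64\eta s_e\le\varepsilon s_e/2.$$
Every arc counted by $N(t^*v)$ thus has $t^*c_e^*<-\varepsilon s_e/2$, and contributes at least $u_e\varepsilon s_e/2$ to $\Gamma(t^*)$. Therefore $N(t^*v)\le2\eta/\varepsilon$, and $t\ge t^*$.

Suppose $t^*=\infty$. The sample misses the support of $c^*$, so $\|c^*\|_{\tilde g}=\|v\|_{\tilde g}=0$. By (5) and (8), $v=c^*$. Then $T(t^*v)\le\eta$ and $N(t^*v)\le\eta/\varepsilon$, so $t=\infty$. ∎

### L. Proof of Theorem 2

*Decrease of the potential.* By (2), a capacity step changes $\Psi$ by at most
$$\sum_{e\in J}\varepsilon s_e\big(u_e/2-(1-\delta)g_e\big)\le-\varepsilon\eta/10.$$
In a cut step, $\partial S$ is nonempty, since otherwise feasibility would give $b(S)=0$. By (3) and (5), $|h_e|\le\varepsilon s_e$ and $\varepsilon/9\le\|h\|_g\le\varepsilon/7$. Using $x^*\cdot B\chi_S=b(S)$, we obtain $(x^*-g)\cdot h\le-7\delta\|h\|_g$. By (4), the expected change is at most $-\delta\varepsilon/2$.

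Let $Y=\Psi+1$ while the function runs. Set $Y=0$ once it stops or a high-probability guarantee fails. If an arc with $x_e^*\ne0$ is about to be removed, freeze $Y$ at its current value, which is at least $U/4$.

By Proposition 2, a cost step decreases $Y$ by at least $\eta/8-\eta/100$ in expectation. Thus $Y$ is a nonnegative supermartingale. It loses at least $\varepsilon\eta/10$ per iteration in expectation until it is set to zero or frozen.

Since $Y$ starts at $O(n\log n)$, the expected number of these iterations is $\tilde O(n)$. By the maximal inequality for nonnegative supermartingales, the probability of freezing is $O(n\log n/U)$.

*Cost of an iteration.* Finding $J$ requires examining only the $k$ arcs of finite capacity. The samples, the cut search and $v$ cost $n^{1+o(1)}$, by Lemma 6, (A1) and (A6). Sorting the breakpoints of $\tilde T$ gives $t_1$.

A query with probabilities $\min\{1,t_1|v_e|/(\varepsilon s_e)\}$ lists, with certainty, every arc that can contribute to $N(tv)$ for $t\le t_1$. Sorting these arcs gives $t$. By (12) and $\tau_e\ge1/n$, the probabilities sum to $O(n)$, and so do those of each $\operatorname{Move}$.

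An iteration therefore has expected amortised cost $n^{1+o(1)}+\tilde O(k)$. Initialisation costs $\tilde O(n^2)$.

*Part (a).* As long as only arcs with $x_e^*=0$ are removed, every optimum of the surviving instance is optimal for the original one. The flow in Proposition 2(i) can be chosen basic, and hence with entries at most $F$. We find such a flow by (A1) in $n^{2+o(1)}$ time.

Cut off a run at ten times the bound on its expected cost. It then succeeds with probability at least $3/4$. Perform $O(\log n)$ runs and return the cheapest feasible output.

*Part (b).* If there is no negative cycle, $x^*=0$ is optimal. A run then stops with $t=\infty$ before the cut-off, with probability at least $3/4$.

Suppose instead that $C$ is a negative cycle. The guarantees of Lemmas 5 to 7 do not depend on the existence of an optimum. In a cut step, $h(C)=0$. In a cost step, $N(tv)$ is finite and all capacities are infinite, so $tv\ge-\varepsilon s$. While $C$ survives, this excludes $t=\infty$, because $v(C)=c(C)<0$. It also gives $h(C)\le t\,c(C)\le0$.

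Thus $\operatorname{Move}$ does not increase $s(C)$ in expectation. Initially $s(C)\le1$, and tidying adds at most $1$ per iteration. There are at most $n^3$ iterations before the cut-off. By the maximal inequality, $s(C)$ exceeds $U/2$ with probability $O(n^3/U)$.

Outside this event and the failure events, $C$ survives and the run never stops with $t=\infty$. A majority vote over $O(\log n)$ runs distinguishes the two cases with high probability. ∎
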